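\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\sysT}{S_{\mathrm{T}}}
\newcommand{\sysM}{S_{\mathrm{M}}}
\newcommand{\aw}{\alpha_{\mathrm{w}}}
\newcommand{\av}{\alpha_{\mathrm{v}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Atr}{\mathcal{A}_{\mathrm{trace}}}
\newcommand{\Are}{\mathcal{A}_{\mathrm{reach}}}
\newcommand{\Asi}{\mathcal{A}_{\mathrm{sim}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\canc}{canc}
\newcommand{\seeproof}[1]{\noindent\textit{Proof:} See Appendix~\ref{#1}.\medskip}

\begin{document}

\title{Trace Conformance over Unbounded Horizons Is Undecidable for a Fixed Linear Model\\ with Two Scaling Factors}
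\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformant identification scales the uncertainty sets of a model until it reproduces test cases of a fixed length. We ask how long these test cases must be for the model to be conformant at every length. We study single-output finite impulse response systems that start at rest, where the model has one bounded disturbance and bounded measurement noise. For reachset and simulation conformance, one step more than the system order suffices. For trace conformance, which lies between the two, no computable length suffices: we construct one target system and one nominal model for which it is undecidable whether two given scaling factors yield trace conformance at every length. If the systems are part of the input, this question is undecidable even for the scaling factors returned by the identification program. Conformance at a finite length does extend to all lengths once the noise bound is increased by an explicit margin, which decays like the inverse of the length and is asymptotically sharp. Computing the least conformant noise bound to a tolerance given in binary is PSPACE-complete.
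\end{abstract}

\section{Introduction}

A property verified on a model holds for the real system only if a suitable conformance relation connects the two. L\"utzow, Kochenderfer, and Althoff~\cite{confid} recently treated reachset, trace, and simulation conformance in one framework, ConfID. It identifies the scaling factors of zonotopic uncertainty sets by a linear program, and the choice of relation affects only the constraints. The trace program even needs fewer auxiliary variables than the program for the weaker reachset relation.

The programs and coverage bounds of~\cite{confid} refer to test cases of one fixed length. Verification, however, often concerns unbounded operation, as in the temporal logic specifications that motivate trace conformance. This raises a question that additional test cases of the same length cannot settle: \emph{if a model reproduces every behavior of the target system up to some length, which length guarantees that it does so forever?}

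We answer this question for a very simple class within the framework. The target system and the model are single-output finite impulse response (FIR) systems of order $n$ with impulse responses $p$ and $q$. Both start at rest, and the model has two scaling factors, a disturbance bound $\aw$ and a measurement noise bound $\av$. There is no linearization error, no switching, and no state constraint, and all trace sets are zonotopes. Reachset and simulation conformance then reduce to explicit inequalities that are settled after $n+1$ steps. Trace conformance, the relation between them, is undecidable.

Our contributions, all for this class of systems, are as follows:
\begin{enumerate}
\item We construct \emph{fixed} $p$ and $q$ for which trace conformance at every length is undecidable, with only the two rational numbers $\aw$ and $\av$ as input (Theorem~\ref{thm:fixed}). Hence, there is neither a computable sufficient test length nor a complete system of certificates.
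\item For variable $p$ and $q$, we show that it is undecidable whether the optimizer of the ConfID trace program, supplied with all extreme traces of a given length, is conformant at every length (Theorem~\ref{thm:optimizer}).
\item We show that conformance at length $N>n$ extends to all lengths if $\av$ is increased by $n\|q\|_1\aw/(N-n)$. This margin is asymptotically sharp, including its constant (Theorem~\ref{thm:margin}).
\item We show that approximating the least conformant noise bound to a tolerance given in binary is PSPACE-complete (Theorem~\ref{thm:pspace}).
\end{enumerate}
After discussing related work in Sec.~\ref{sec:related}, we formalize the problem in Sec.~\ref{sec:prelim}. Sec.~\ref{sec:undec} develops the undecidability results, and Sec.~\ref{sec:horizon} gives the guarantees that finite test cases do provide. The proofs are collected in the appendix.

\section{Related Work}\label{sec:related}

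\subsection{Establishing and Checking Conformance}

Reachset conformance was introduced in~\cite{roehm2016}, and the relations considered here are surveyed in~\cite{roehm2019}. Testing a finite measurement record against an uncertain linear model by convex programming is classical~\cite{poolla1994}. ConfID~\cite{confid} optimizes the uncertainty sets subject to such tests and bounds the probability of failing a new test case from the same distribution.

For two known linear systems and a fixed length, trace conformance is a containment of zonotopes. This problem is co-NP-complete in general~\cite{kulmburg2021} and has sufficient conditions in the form of linear programs~\cite{sadraddini2019}. These works concern a finite horizon. We are not aware of an earlier result on the decidability of trace conformance between such systems over an unbounded horizon.

\subsection{Undecidability for Dynamical Systems}

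Language inclusion is undecidable for timed automata~\cite{alur1994}, although timed simulation is decidable~\cite{tasiran1996}. Stability is undecidable for saturated linear systems~\cite{blondel2001}, and so is the existence of polyhedral invariants for programs with linear arithmetic~\cite{monniaux2026}. In each case, the system can branch through its control locations or a nonlinearity.

The closest result for linear time-invariant systems is due to Fijalkow \emph{et al.}~\cite{fijalkow2019}. They prove that reachability is undecidable if the input set is a finite union of affine subspaces. For convex polytopic input sets, they prove that it is at least as hard as the Positivity Problem for linear recurrences. Our systems have intervals as input sets and nilpotent dynamics, so that their reachable sets are constant after $n$ steps. The computation takes place in the hyperplane that separates two trace sets.

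\subsection{Origins of the Proof Techniques}

We reduce from counter machines~\cite{minsky1967} and penalize incorrect runs, as is done for the containment of weighted automata~\cite{almagor2022}. That no incorrect run is profitable is shown by storage functions~\cite{willems1972}. Packing many translation-invariant constraints into very few is a known strategy for tilings~\cite{greenfeld2023}; our packing uses integers with distinct triple sums~\cite{bose1962}. The link between undecidable exact problems and space-bounded perturbed ones goes back to~\cite{asarin2001}.

Two ingredients are specific to this paper. The first reduces inequalities between many filtered signals to a single inequality with two scalar filters, while preserving two parameters. The second lets these two parameters select the input of a fixed machine.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

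We write $a\wedge b=\min\{a,b\}$ and $(a)_+=\max\{a,0\}$. The $i$-th component of a vector $\xi$ is $\xi_{(i)}$, and $\one$ is an all-ones vector. A \emph{signal} is a real sequence on $\mathbb{Z}$ with finite support. We identify it with the Laurent polynomial $\lambda=\sum_k\lambda_kz^k$, so that products are convolutions. A signal with $r$ \emph{tracks} is a tuple $x=(x^1,\dots,x^r)$ of signals. Throughout, $\|\cdot\|$ is the sum of the absolute values of all entries.

\subsection{Conformance Relations}

\begin{definition}[FIR target system and model]\label{def:sys}
Let $p$ and $q$ be polynomials of degree at most $n\geq1$ with rational coefficients, and let $\alpha=(\aw,\av)\in\mathbb{R}^2_{\geq0}$. The target system and the model are
\begin{align*}
\sysT&\colon\quad y_k=\sum_{i=0}^np_iw_{k-i}, && |w_k|\leq1,\\
\sysM(\alpha)&\colon\quad y_k=\sum_{i=0}^nq_iw_{k-i}+v_k, && |w_k|\leq\aw,\quad|v_k|\leq\av.
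\end{align*}
Both have the state $[w_{k-1}~\cdots~w_{k-n}]^\top$ and start at rest, i.e., $w_k=0$ for $k<0$.
\end{definition}

In the terminology of~\cite{confid}, $\sysM(\alpha)$ is a system with zonotopic uncertainties, with an identity input template and without initial-state uncertainty. All nominal quantities are zero, so a test case is determined by its length $N$.

\begin{definition}[Conformance, following~\cite{confid}]
At length $N$, the model is \emph{reachset-conformant} if, for each $k<N$, it can produce every output $y_k$ of $\sysT$. It is \emph{trace-conformant} if it can produce every sequence $y_0,\dots,y_{N-1}$ of $\sysT$. It is \emph{simulation-conformant} if it can produce every such sequence jointly with the corresponding successor states. For $\mathsf{R}\in\{\mathrm{reach},\mathrm{trace},\mathrm{sim}\}$, we denote the set of conformant $\alpha$ by $\A_{\mathsf{R}}^N$ and let $\A_{\mathsf{R}}=\bigcap_{N\geq1}\A_{\mathsf{R}}^N$.
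\end{definition}

These sets are closed and convex, shrink as $N$ grows, and satisfy $\Asi\subseteq\Atr\subseteq\Are$. We denote the least trace-conformant noise bounds by
\[
\sigma_N(\aw)=\min\{\av\geq0\mid(\aw,\av)\in\Atr^N\},\qquad
\sigma_\infty(\aw)=\sup_N\sigma_N(\aw)\leq\|p\|.
\]
The weakest and the strongest relation are elementary.

\begin{proposition}[Reachset and simulation conformance]\label{prop:easy}
For all $N\geq n+1$,
\begin{align*}
\Are^N=\Are&=\Bigl\{\alpha\geq\mathbf{0}\Bigm|\textstyle\sum_{i\leq k}|p_i|\leq\aw\sum_{i\leq k}|q_i|+\av,~k=0,\dots,n\Bigr\},\\
\Asi^N=\Asi&=\bigl\{\alpha\bigm|\aw\geq1,~\av\geq\|p-q\|\bigr\}.
\end{align*}
\end{proposition}
\seeproof{app:easy}

\begin{example}[Delay and difference]\label{ex:running}
Let $p=z^n$, $q=1-z^n$, and $\aw=1$. Reachset conformance needs no measurement noise, whereas simulation conformance needs $\av\geq3$. We return to trace conformance in Example~\ref{ex:trace}.
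\end{example}

\subsection{Counter Machines}

A machine with $m$ counters is a finite directed multigraph with an initial node $s_0$ and a halting node $o\neq s_0$ without outgoing edges. Every other node has either one outgoing edge $\mathrm{inc}(i)$ or two outgoing edges $\mathrm{zero}(i)$ and $\mathrm{dec}(i)$. The edge $\mathrm{inc}(i)$ is always enabled and increments counter $i$. The edge $\mathrm{zero}(i)$ is enabled if counter $i$ is zero. Otherwise, $\mathrm{dec}(i)$ is enabled and decrements it.

There is a two-counter machine for which the set of all $j$ such that it halts from the counter values $(j,0)$ is complete for the recursively enumerable sets~\cite[Ch.~14]{minsky1967}. We call this machine \emph{universal}.

\subsection{Problem Statement}

We ask whether some computable length $N$ does for trace conformance what $n+1$ does in Proposition~\ref{prop:easy}. To separate this question from statistical effects, we assume complete data: the traces of all $2^N$ disturbances $w\in\{-1,1\}^N$ have been measured. By convexity, membership of a rational $\alpha$ in $\Atr^N$ is then decided by $2^N$ linear feasibility problems. With unit time-step weights, the trace program of~\cite{confid} becomes
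\begin{equation}\label{eq:lp}
\min_{\alpha\in\Atr^N}\gamma\alpha,\qquad
\gamma\alpha=\sum_{k=0}^{N-1}\Bigl(\aw\sum_{i\leq k}|q_i|+\av\Bigr),
\end{equation}
whose cost adds up the half-widths of the reachable output sets. We want to know whether a given $\alpha$, and in particular the optimizer of~\eqref{eq:lp}, belongs to $\Atr$.

\section{Undecidability of Trace Conformance}\label{sec:undec}

The reduction has three stages. Sec.~\ref{sec:dual} expresses trace conformance as an inequality for signals. Sec.~\ref{sec:scalar} shows that this scalar inequality can represent inequalities with many tracks and filters. Sec.~\ref{sec:tokens} encodes counter machines by the latter, and Sec.~\ref{sec:main} states the resulting theorems.

\subsection{Dual Description}\label{sec:dual}

Let $T_p\in\mathbb{R}^{N\times N}$ be the lower triangular Toeplitz matrix with entries $(T_p)_{k,i}=p_{k-i}$, $0\leq i,k<N$, and define $T_q$ likewise. For a signal $\lambda$, let
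\[
\Psi_\alpha(\lambda)=\aw\|q\lambda\|+\av\|\lambda\|-\|p\lambda\|.
\]

\begin{lemma}[Dual description]\label{lem:dual}
Let $\alpha\geq\mathbf{0}$.
\begin{enumerate}
\item[(a)] $\alpha\in\Atr^N$ if and only if $\|T_p^\top\mu\|\leq\aw\|T_q^\top\mu\|+\av\|\mu\|$ for all $\mu\in\mathbb{R}^N$.
\item[(b)] If $\alpha\in\Atr^N$, then $\Psi_\alpha(\lambda)\geq0$ for all $\lambda$ supported on $N-n$ consecutive integers. In particular, $\alpha\in\Atr$ implies $\Psi_\alpha\geq0$.
\item[(c)] If $p_i=0$ for $i<\deg q$ and $\av\geq\aw\|q\|$, then $\Psi_\alpha\geq0$ implies $\alpha\in\Atr$.
\end{enumerate}
\end{lemma}
\seeproof{app:dual}

\begin{example}[Dependence on the length]\label{ex:trace}
In Example~\ref{ex:running}, let $N=Jn$ with $J\geq2$. The inequality in (a) decouples over the residue classes modulo $n$. On one class, with entries $\mu_0,\dots,\mu_{J-1}$ and $\mu_J=0$,
\[
\|T_p^\top\mu\|-\|T_q^\top\mu\|=\|\mu\|-|\mu_0|-\sum_{j<J}|\mu_j-\mu_{j+1}|\leq\|\mu\|-2\max_j|\mu_j|\leq\Bigl(1-\frac2J\Bigr)\|\mu\|,
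\]
with equality for constant $\mu$. Hence, $\sigma_N(1)=1-2n/N$ and $\sigma_\infty(1)=1$.
\end{example}

\subsection{Reduction to a Single Output and a Single Disturbance}\label{sec:scalar}

A \emph{filter} on $r$ tracks is a tuple $g=(g_1,\dots,g_r)$ of rational Laurent polynomials, which acts by $gx=\sum_ig_ix^i$. A \emph{bank} $Q$ is a finite list of filters, and we write $Q(x)=\sum_{g\in Q}\|gx\|$. Differences of banks can express logical conditions, since
\begin{equation}\label{eq:identities}
|u|\wedge|v|=|u|+|v|-\tfrac12|u+v|-\tfrac12|u-v|,\qquad
(2|u|-|v|)_+=\tfrac12|2u+v|+\tfrac12|2u-v|-|v|.
\end{equation}
The next result shows that nothing is lost by admitting only one track and the two filters $p$ and $q$.

\begin{proposition}[Scalarization]\label{prop:scalar}
Let $P$ and $Q$ be banks whose filters consist of polynomials of degree at most one, and let $\theta_0\geq1$ be rational. One can compute in polynomial time a rational $\theta\geq\theta_0$ and rational polynomials $p$ and $q$ such that, with
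\begin{align}
\Phi_{a,b}(x)&=Q(x)-P(x)-a\bigl(\theta\|x\|-Q(x)\bigr)+b\|x\|,\label{eq:Phi}\\
\alpha(a,b)&=\bigl(1+a,~\|p\|-(1+a)\|q\|+b/2\bigr),\label{eq:alpha}
\end{align}
the following holds for all $a,b\in[0,1]$:
\begin{enumerate}
\item[(a)] $\alpha(a,b)\in\Are$, and if $\Phi_{a,b}\geq0$, then $\alpha(a,b)\in\Atr$.
\item[(b)] For every $x$, there is a signal $\lambda$, independent of $a$ and $b$, with $\|\lambda\|=2\|x\|$ and $\Psi_{\alpha(a,b)}(\lambda)=\Phi_{a,b}(x)$.
\end{enumerate}
In particular, $\alpha(a,b)\in\Atr$ if and only if $\Phi_{a,b}\geq0$.
\end{proposition}
\seeproof{app:scalar}

The proof interleaves the tracks in time. The difficulty is that a time-invariant filter does not know which sample belongs to which track, so it also reads the signal at all wrong phases. We duplicate every track and rewrite the inequality in terms of cancellations between different tracks. The tracks are then spaced so that each wrong phase sees at most one of them and contributes nothing.

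\subsection{Token Networks}\label{sec:tokens}

\begin{definition}[Token network]
A token network is a finite directed multigraph with one \emph{outer} node $o$; all other nodes are \emph{inner}. Each edge $e$ has a diagonal matrix $D_e\in\mathbb{R}^{(m+1)\times(m+1)}$ with diagonal entries in $\{\frac12,1,2\}$ and a cost $c_e\colon\mathbb{R}^{m+1}\to\mathbb{R}$ with $c_e(\mathbf{0})=0$. Components are indexed by $0,\dots,m$. A \emph{flow} $x$ assigns a vector $x_k^e\in\mathbb{R}^{m+1}$ to each edge $e$ and time $k\in\mathbb{Z}$, with finitely many nonzero vectors. Its cost, imbalance, and overlap are
\begin{align*}
c(x)&=\sum_k\sum_ec_e(x_k^e),\\
B(x)&=\sum_k\sum_{s\text{ inner}}\Bigl\|\sum_{e\text{ out of }s}x_{k+1}^e-\sum_{e\text{ into }s}D_ex_k^e\Bigr\|,\\
E(x)&=\sum_k\sum_{\{e,f\}}\sum_{i,j=0}^m|x^e_{k(i)}|\wedge|x^f_{k(j)}|,
\end{align*}
where $\{e,f\}$ ranges over the pairs of distinct edges that are incident to a common inner node.
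\end{definition}

A flow is a signal with $m+1$ tracks per edge. If $B(x)=E(x)=0$, it consists of tokens that leave $o$, traverse one edge per step without splitting or merging, and return to $o$. The next lemma bounds the cost of arbitrary flows.

\begin{lemma}[Dissipation inequality]\label{lem:diss}
Suppose that every node $s$ has a storage function $W_s\colon\mathbb{R}^{m+1}\to\mathbb{R}$ that is $L$-Lipschitz with respect to $\|\cdot\|$, with $W_s(\mathbf{0})=0$ and $W_o\equiv0$, and that
\begin{equation}\label{eq:edge}
W_s(\xi)\leq c_e(\xi)+W_{s'}(D_e\xi)
\end{equation}
for every edge $e$ from $s$ to $s'$ and all $\xi$. Then $c(x)+LB(x)+6LE(x)\geq0$ for every flow $x$.
\end{lemma}
\seeproof{app:diss}

We regard a counter machine as a token network whose outer node is the halting node. The counter values $\kappa=(\kappa_1,\dots,\kappa_m)$ are represented by the multiples of
\[
\xi(\kappa)=[1~~2^{\kappa_1}~\cdots~2^{\kappa_m}]^\top.
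\]
The matrix $D_e$ doubles component $i$ for $\mathrm{inc}(i)$, halves it for $\mathrm{dec}(i)$, and is the identity for $\mathrm{zero}(i)$. The costs are
\begin{equation}\label{eq:guards}
c_{\mathrm{inc}(i)}(\xi)=0,\qquad
c_{\mathrm{zero}(i)}(\xi)=|\xi_{(i)}-\xi_{(0)}|,\qquad
c_{\mathrm{dec}(i)}(\xi)=\bigl(2|\xi_{(0)}|-|\xi_{(i)}|\bigr)_+,
\end{equation}
so that a correct run is free of cost. A token that represents a nonhalting configuration cannot be disposed of for free.

\begin{lemma}[Storage functions of a machine]\label{lem:machine}
The network of a counter machine has nonnegative storage functions that satisfy the assumptions of Lemma~\ref{lem:diss} with $L=3$ and $W_s(t\xi)=|t|W_s(\xi)$ for $t\in\mathbb{R}$. Moreover, $W_s(\xi(\kappa))\geq1$ whenever the machine does not halt from node $s$ with counter values $\kappa$.
\end{lemma}
\seeproof{app:machine}

Rewarding the injection of an initial token now links conformance to halting.

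\begin{proposition}[Encoding a machine]\label{prop:encode}
From a machine with $m$ counters, one can compute in polynomial time $p$ and $q$ such that $\alpha^\circ=(1,\|p\|-\|q\|)$ belongs to $\Atr$ if and only if the machine does not halt from zero counters. If it halts after $n_{\mathrm{run}}$ steps with all counters bounded by $\bar\kappa$, then
\begin{equation}\label{eq:gap}
\sigma_\infty(1)\geq\|p\|-\|q\|+\frac{1}{(n_{\mathrm{run}}+1)(m+1)2^{\bar\kappa+1}}.
\end{equation}
\end{proposition}
\seeproof{app:encode}

\subsection{Undecidability Theorems}\label{sec:main}

In Proposition~\ref{prop:encode}, the systems depend on the instance. In conformant identification, however, they are given and only the scaling factors vary. The main result covers this situation.

\begin{theorem}[Fixed systems]\label{thm:fixed}
There are rational polynomials $p$ and $q$ such that, for the systems of Definition~\ref{def:sys}, no algorithm decides whether a given $\alpha\in\mathbb{Q}^2_{\geq0}$ belongs to $\Atr$. The set $\Atr\cap\mathbb{Q}^2$ is complete for the co-recursively enumerable sets, and the problem remains undecidable for $\alpha\in\Are$.
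\end{theorem}
\seeproof{app:fixed}

The proof places a waiting loop in front of the universal machine. A token pays a fee for each step in the loop, and each step halves the price of leaving it. The scaling factors set the fee so that waiting exactly $j$ steps breaks even, and waiting $j$ steps loads the input $j$ into the first counter.

This alone does not suffice. The fee comes from the term $b\|x\|$ in~\eqref{eq:Phi}, so it is also charged during the computation, whose length is unknown. We therefore send further, large tokens through the same loop. They break even at any size, and the fee that they pay covers the computation that runs alongside them.

\begin{corollary}[No test length and no complete certificates]\label{cor:length}
For the systems of Theorem~\ref{thm:fixed}, there is no computable function $N(\alpha)$ such that $\alpha\in\Atr^{N(\alpha)}$ implies $\alpha\in\Atr$ for all rational $\alpha$. Moreover, every sound and algorithmically checkable system of finite certificates for $\alpha\in\Atr$ misses some rational $\alpha\in\Atr$.
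\end{corollary}
\seeproof{app:length}

One might hope that the difficult scaling factors are never returned by the identification. For variable systems, they are.

\begin{theorem}[Identified scaling factors]\label{thm:optimizer}
No algorithm decides, given $p$, $q$, and $N$ for which~\eqref{eq:lp} has a unique optimizer, whether this optimizer belongs to $\Atr$.
\end{theorem}
\seeproof{app:optimizer}

\section{Horizon Guarantees}\label{sec:horizon}

Finite test cases do certify conformance at every length if we accept a margin on the noise bound. We first determine this margin and then the cost of making it small.

\subsection{Extrapolation Margin}

\begin{theorem}[Extrapolation]\label{thm:margin}
For the systems of Definition~\ref{def:sys}, every $\aw\geq0$, and every $N>n$,
\begin{equation}\label{eq:margin}
\sigma_N(\aw)\leq\sigma_\infty(\aw)\leq\sigma_N(\aw)+\frac{n\|q\|\aw}{N-n}.
\end{equation}
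For every $n$, there are systems with $\sigma_\infty(1)-\sigma_N(1)=n\|q\|/N>0$ for all multiples $N\geq2n$ of $n$.
\end{theorem}
\seeproof{app:margin}

Apart from the order $n$, the margin depends only on the model. It can thus be added to an optimizer of~\eqref{eq:lp} without knowing $p$.

\begin{remark}[Scope of the undecidability]\label{rem:scope}
By~\eqref{eq:margin}, increasing $N$ eventually decides every rational instance with $\av\neq\sigma_\infty(\aw)$. The obstruction is thus confined to models whose noise bound has no slack. Both scaling factors must also vary in Theorem~\ref{thm:fixed}. If $p$, $q$, and a rational $\aw$ are fixed, then $\sigma_\infty(\aw)$ is a single computable number, and the set of rationals that are at least as large is decidable.
\end{remark}

\subsection{Complexity of Approximation}

Halving the margin roughly doubles the test length, so an exponentially small margin calls for exponentially long test cases. The resulting problem is complete for polynomial space.

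\begin{theorem}[Least noise bound]\label{thm:pspace}
Let $p$ and $q$ be given by their full coefficient lists, and let the rationals $\aw\geq0$ and $\varepsilon>0$ be given in binary. A rational number within $\varepsilon$ of $\sigma_\infty(\aw)$ can be computed in polynomial space. Computing such a number is PSPACE-hard, even for $\aw=1$.
\end{theorem}
\seeproof{app:pspace}

\section{Conclusion}

The three conformance relations lead to similar linear programs at a fixed test length, but they differ sharply over an unbounded horizon. For single-output FIR systems at rest, reachset and simulation conformance are settled after $n+1$ steps. Trace conformance is undecidable for one fixed pair of such systems with two scaling factors. The remedy is an explicit and asymptotically sharp margin on the noise bound.

These results have three limitations. First, they concern exact conformance at all lengths and do not affect the fixed-length coverage guarantees of~\cite{confid}. Second, the constructed systems have a very large order, which we have not tried to minimize; decidability for small orders remains open. Third, while the hardness results carry over to every larger model class, the margin and the polynomial-space bound are proved only for the systems of Definition~\ref{def:sys}.

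\appendices
\section{Proofs}

We repeatedly use that $\wedge$ is subadditive in each argument on $\mathbb{R}_{\geq0}$. The \emph{cancellation} of real numbers $u_1,\dots,u_l$ is
\[
\canc(u)=\sum_i|u_i|-\Bigl|\sum_iu_i\Bigr|=2\Bigl(\sum_i(u_i)_+\wedge\sum_i(-u_i)_+\Bigr).
\]
The second expression gives two facts:
\begin{enumerate}
\item[(C1)] Moving $u_i$ toward zero by $\delta\leq|u_i|$ lowers $\canc(u)$ by an amount between $0$ and $2(\delta\wedge\sum_{j\neq i}|u_j|)$.
\item[(C2)] $\canc(u)\leq2\sum_{i<j}|u_i|\wedge|u_j|$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:easy}}\label{app:easy}

The reachable output sets at time $k$ are symmetric intervals with the half-widths $\sum_{i\leq k}|p_i|$ and $\aw\sum_{i\leq k}|q_i|+\av$, which are constant for $k\geq n$. This gives the first formula.

Since the successor state contains $w_k$, a simulating model must use the disturbance of the target system. This requires $\aw\geq1$ and $v_k=\sum_{i\leq k}(p_i-q_i)w_{k-i}$. The largest value of $|v_k|$ is $\|p-q\|$, and it is attained for $k=n$.

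\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

(a) The two sides are the support functions of the trace sets $T_p[-1,1]^N$ and $\aw T_q[-1,1]^N+\av[-1,1]^N$.

(b) Let $\check\mu=\sum_k\mu_kz^{-k}$. The entry $(T_p^\top\mu)_i=\sum_jp_j\mu_{i+j}$ is the coefficient of $z^{-i}$ in $p\check\mu$. Hence, $\|T_p^\top\mu\|\leq\|p\check\mu\|$, with equality if $\mu_k=0$ for $k<\deg p$, and likewise for $q$. Up to a shift, every $\lambda$ in (b) equals some $\check\mu$ with $\mu_k=0$ for $k<n$, so (a) applies.

(c) Given $N$ and $\mu$, obtain $\mu'$ by setting the entries $k<\deg q$ to zero. Then $T_p^\top\mu=T_p^\top\mu'$, and
\begin{align*}
\|T_p^\top\mu\|&\leq\|p\check\mu'\|\leq\aw\|q\check\mu'\|+\av\|\mu'\|=\aw\|T_q^\top\mu'\|+\av\|\mu'\|\\
&\leq\aw\|T_q^\top\mu\|+\aw\|q\|\|\mu-\mu'\|+\av\|\mu'\|\leq\aw\|T_q^\top\mu\|+\av\|\mu\|.
\end{align*}

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

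For a filter $g$, let
\[
C_g(x)=\sum_i\|g_i\|\|x^i\|-\|gx\|.
\]
This is the sum over $k$ of the cancellation among the terms of $(gx)_k$. For a bank $Q$, let $C_Q=\sum_{g\in Q}C_g$ and $n_i(Q)=\sum_{g\in Q}\|g_i\|$, so that $C_Q(x)=\sum_in_i(Q)\|x^i\|-Q(x)$. Nonnegative rational combinations of such functionals are again of this form. For scalar signals and $d\neq0$, we use
\begin{equation}\label{eq:omega}
\omega_d(\lambda)=\sum_k|\lambda_k|\wedge|\lambda_{k+d}|=\tfrac12C_{1+z^d}(\lambda)+\tfrac12C_{1-z^d}(\lambda).
\end{equation}

We first split every track and every filter output into its even and its odd samples. This preserves $P(x)$, $Q(x)$, and $\|x\|$. We may therefore assume that each entry of each filter is a multiple of $1$ or of $z$. Let $r$ be the resulting number of tracks.

\emph{Step 1: Duplicating the tracks.} Consider signals $X=(x,x')$ with $2r$ tracks. Let $\bar X$ be the $r$-track signal whose sample $\bar X^i_k$ is the median of $0$, $x^i_k$, and $x'^i_k$. This sample lies between $0$ and $x^i_k$, at a distance of at most $|x^i_k-x'^i_k|$ from the latter. The filter $\delta_iX=x^i-x'^i$ satisfies $C_{\delta_i}(X)=2\|\bar X^i\|$. Define
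\[
\Pi(X)=\sum_{i\neq j}\sum_{\tau=-1}^1\sum_k|x^i_k-x'^i_k|\wedge|x^j_{k-\tau}|.
\]
By~\eqref{eq:identities}, the sum over $k$ equals $\frac12C_{g^+}(X)+\frac12C_{g^-}(X)-C_{\delta_i}(X)$ for the filters $g^\pm X=x^i-x'^i\pm z^\tau x^j$. Thus, $\Pi(X)+6(r-1)\|\bar X\|$ is the cancellation functional of a bank.

Let $H$ bound the absolute values of the coefficients in $P$ and $Q$. Replacing the terms of $(gx)_k$ one at a time by those of $(g\bar X)_k$ and applying (C1) gives, for every filter $g$ in $P$ or $Q$,
\begin{equation}\label{eq:twin}
C_g(\bar X)\leq C_g(x)\leq C_g(\bar X)+2H\Pi(X).
\end{equation}
Let $K=4H|Q|$, where $|Q|$ is the number of filters in $Q$. Choose $\theta$ larger than $\theta_0$, all $n_i(Q)$, and all $n_i(P)+6(r-1)K$. Then there are banks $P_1$ and $Q_1$ on $2r$ tracks with
\begin{align*}
C_{Q_1}(X)&=C_Q(x)+\sum_i(\theta-n_i(Q))\|\bar X^i\|,\\
C_{P_1}(X)&=C_P(x)+\sum_i(\theta-n_i(P))\|\bar X^i\|+K\Pi(X).
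\end{align*}
By~\eqref{eq:twin}, we have $C_{Q_1}(X)\leq\theta\|\bar X\|-Q(\bar X)+\frac K2\Pi(X)$ and $C_{P_1}(X)\geq\theta\|\bar X\|-P(\bar X)+K\Pi(X)$. Since $1+a\leq2$, the functional $\Theta_1=C_{P_1}-(1+a)C_{Q_1}$ satisfies
\begin{equation}\label{eq:step1}
\Theta_1(X)+b\|\bar X\|\geq\Phi_{a,b}(\bar X),\quad\text{with equality if }x=x'.
\end{equation}
Every entry of a filter in $P_1$ or $Q_1$ is a monomial or zero. Hence, $\Theta_1(X)=0$ whenever at most one of the $2r$ tracks is nonzero.

\emph{Step 2: Interleaving the tracks.} Number the tracks of $X$ by $1,\dots,R$ with $R=2r$, and let $i'$ denote the duplicate partner of $i$, so that $i''=i$. Put
\[
\beta=3R^2+1,\qquad t_i=i+\beta i^2+\beta^2i^3,\qquad M=3t_R+1.
\]
A sum $t_i+t_j+t_l$ is smaller than $M$ and determines the first three power sums of $i,j,l$. Its residue modulo $M$ therefore determines the multiset $\{i,j,l\}$. With $d_i=t_{i'}-t_i$, this has two consequences:
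\begin{enumerate}
\item[(S1)] For $\phi\not\equiv0$, at most one pair $(i,j)$ satisfies $\phi+t_i\equiv t_j\pmod M$.
\item[(S2)] For $i\neq j$, the number $d_i-d_j$ is not congruent to any $t_u-t_v$; in particular, it is nonzero.
\end{enumerate}
For (S1), a second pair $(u,v)$ would give $\{j,u,1\}=\{v,i,1\}$ with $j\neq i$, so $(u,v)=(i,j)$. For (S2), a congruence would give $\{i',j,v\}=\{i,j',u\}$, although neither $i'$ nor $j$ belongs to $\{i,j'\}$.

For a scalar signal $\lambda$ and a phase $\phi\in\{0,\dots,M-1\}$, define the $R$-track signal $X[\phi]$ by $X[\phi]^i_k=\lambda_{\phi+t_i+Mk}$. For a filter $g$, let $\tilde g=\sum_iz^{-t_i}g_i(z^M)$. Then $(\tilde g\lambda)_{\phi+Mk}=(gX[\phi])_k$ and $\|\tilde g\|=\sum_i\|g_i\|$, so that
\begin{equation}\label{eq:phases}
C_{\tilde g}(\lambda)=\sum_\phi C_g(X[\phi]).
\end{equation}
Furthermore,
\begin{equation}\label{eq:budget}
2\sum_\phi\|\bar X[\phi]\|\leq\sum_k\sum_{i=1}^R|\lambda_k|\wedge|\lambda_{k+d_i}|\leq\|\lambda\|+\sum_{i<j}\omega_{d_i-d_j}(\lambda).
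\end{equation}
For the last step, fix $k$ and pick $j$ that maximizes $|\lambda_{k+d_j}|$. Bound the $j$-th term by $|\lambda_k|$ and every other term by $|\lambda_{k+d_i}|\wedge|\lambda_{k+d_j}|$.

Let $Q_2$ consist of all $\tilde g$ with $g\in Q_1$. Let $P_2$ consist of all $\tilde g$ with $g\in P_1$ and of the filters $\frac12(1\pm z^{d_i-d_j})$, $i<j$. Define
\[
\Theta_2(\lambda)=C_{P_2}(\lambda)-(1+a)C_{Q_2}(\lambda)+\tfrac b2\|\lambda\|.
\]
By~\eqref{eq:omega} and \eqref{eq:step1}--\eqref{eq:budget}, we have $\Theta_2(\lambda)\geq\sum_\phi\Phi_{a,b}(\bar X[\phi])$. Thus, $\Phi_{a,b}\geq0$ implies $\Theta_2\geq0$.

Conversely, given $x$, let $X=(x,x)$ and $\lambda=\sum_iz^{t_i}X^i(z^M)$. Then $X[0]=X$, and every other phase has at most one nonzero track by (S1). All $\omega_{d_i-d_j}(\lambda)$ vanish by (S2). Hence, $\|\lambda\|=2\|x\|$ and $\Theta_2(\lambda)=\Phi_{a,b}(x)$.

\emph{Step 3: Merging the filters.} After multiplication by powers of $z$, the filters of $Q_2$ are polynomials $q^0,\dots,q^{J-1}$ of degree at most $\Delta$ with coefficients bounded in absolute value by $H'$. Let $\mathcal{I}$ be the set of tuples $(j,j',\tau,\tau')$ with $0\leq j<j'<J$ and $0\leq\tau,\tau'\leq\Delta$. Put
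\[
M'=J(|P_2|+2|\mathcal{I}|+1),\qquad q=\sum_jz^jq^j(z^{M'}),
\]
and assign the distance $d=j'-j+M'(\tau'-\tau)$ to each tuple. Let $f_0,f_1,\dots$ list the following filters: $g(z^{M'})$ for each $g\in P_2$, the two filters $2H'(1\pm z^d)$ for each tuple, and the constant $4\|q\|$. Let $p$ be $\sum_lz^{Jl}f_l$, multiplied by a power of $z$ such that all of its exponents are at least $\deg q$.

Different summands of $q$ occupy disjoint residue classes modulo $M'$, and the same holds for $p$. Their norms therefore add up. Applying (C2) to the $J$ summands of $(q\lambda)_k$ and the triangle inequality to $p\lambda$ yields
\begin{align*}
C_q(\lambda)&\leq\sum_{g\in Q_2}C_{g(z^{M'})}(\lambda)+2H'\sum_{\mathcal{I}}\omega_d(\lambda),\\
C_p(\lambda)&\geq\sum_{g\in P_2}C_{g(z^{M'})}(\lambda)+4H'\sum_{\mathcal{I}}\omega_d(\lambda).
\end{align*}
With~\eqref{eq:alpha}, it follows that
\[
\Psi_{\alpha(a,b)}(\lambda)=C_p(\lambda)-(1+a)C_q(\lambda)+\tfrac b2\|\lambda\|\geq\sum_{\phi=0}^{M'-1}\Theta_2\bigl((\lambda_{\phi+M'k})_k\bigr).
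\]
If $\lambda=\mu(z^{M'})$ for a signal $\mu$, the summands of $q\lambda$ have disjoint supports, so do those of $p\lambda$, and all $\omega_d(\lambda)$ vanish. In this case, $\Psi_{\alpha(a,b)}(\lambda)=\Theta_2(\mu)$. Together with Step~2, this proves (b) and shows that $\Phi_{a,b}\geq0$ implies $\Psi_{\alpha(a,b)}\geq0$.

Since $\|p\|\geq4\|q\|$, the point $\alpha(a,b)$ satisfies $\av\geq2\|q\|\geq\aw\|q\|$, so Lemma~\ref{lem:dual}(c) applies. It also satisfies $\aw\|q\|+\av\geq\|p\|$. As $p_i=0$ for $i<\deg q$, Proposition~\ref{prop:easy} gives $\alpha(a,b)\in\Are$. This proves (a), and the final equivalence follows with Lemma~\ref{lem:dual}(b). Each step increases the numbers of filters, their degrees, and their bit lengths at most polynomially.

\subsection{Proof of Lemma~\ref{lem:diss}}\label{app:diss}

Summing~\eqref{eq:edge} over all edges and times gives
\[
c(x)\geq\sum_k\sum_{s\text{ inner}}\Bigl[\sum_{e\text{ out of }s}W_s(x^e_{k+1})-\sum_{e\text{ into }s}W_s(D_ex^e_k)\Bigr].
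\]
For vectors $\xi^e$ and any index $e^*$, we have $|W_s(\sum_e\xi^e)-\sum_eW_s(\xi^e)|\leq2L\sum_{e\neq e^*}\|\xi^e\|$. We apply this to each of the two inner sums, where $e^*$ is the edge whose flow vector has the largest norm. For $e\neq e^*$, the norm $\|x^e\|=\|x^e\|\wedge\|x^{e^*}\|$ is at most the contribution of $\{e,e^*\}$ to $E(x)$ at that time, and $\|D_ex^e\|\leq2\|x^e\|$.

Two edges have at most one common tail and at most one common head. Moving both sums inside $W_s$ therefore changes the total by at most $2LE(x)+4LE(x)$. By the Lipschitz property, what remains is at least $-LB(x)$.

\subsection{Proof of Lemma~\ref{lem:machine}}\label{app:machine}

For counter values $\kappa$, define
\[
\nu_\kappa(\xi)=\Bigl(|\xi_{(0)}|-2\max_{1\leq i\leq m}\bigl|2^{-\kappa_i}\xi_{(i)}-\xi_{(0)}\bigr|\Bigr)_+.
\]
Let $W_s$ be the supremum of $\nu_\kappa$ over all $\kappa$ for which the machine does not halt from $(s,\kappa)$, and let $W_s\equiv0$ if there is none. Every $\nu_\kappa$ is nonnegative, absolutely homogeneous, and $3$-Lipschitz, with $\nu_\kappa(\xi(\kappa))=1$. It only remains to check~\eqref{eq:edge}.

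Let $(s,\kappa)$ be nonhalting, and let $e$ lead from $s$ to $s'$. There are three cases:
\begin{itemize}
\item If $e$ is enabled, the successor $(s',\kappa')$ is nonhalting, and $\nu_\kappa(\xi)=\nu_{\kappa'}(D_e\xi)\leq W_{s'}(D_e\xi)$.
\item If $e=\mathrm{zero}(i)$ is disabled, then $\kappa_i\geq1$ and $|2^{-\kappa_i}\xi_{(i)}-\xi_{(0)}|\geq|\xi_{(0)}|-\frac12|\xi_{(i)}|$. Hence, $\nu_\kappa(\xi)\leq(|\xi_{(i)}|-|\xi_{(0)}|)_+\leq c_e(\xi)$.
\item If $e=\mathrm{dec}(i)$ is disabled, then $\kappa_i=0$. Hence, $\nu_\kappa(\xi)\leq(|\xi_{(0)}|-|\xi_{(i)}-\xi_{(0)}|)_+\leq c_e(\xi)$.
\end{itemize}
Since $c_e$ and $W_{s'}$ are nonnegative, taking the supremum over $\kappa$ gives~\eqref{eq:edge}.

\subsection{Proof of Proposition~\ref{prop:encode}}\label{app:encode}

Add to the network of the machine an edge from $o$ to $s_0$ with the identity matrix and the cost $3\|\xi-\xi_{(0)}\one\|-|\xi_{(0)}|$. By~\eqref{eq:identities}, we can write $c+3B+18E=Q-P$ with banks of degree at most one. For later use, we also add an \emph{idle} track on which neither bank depends. Proposition~\ref{prop:scalar} with $\theta_0=1$ provides $p$ and $q$, where $\alpha^\circ=\alpha(0,0)$ and $\Phi_{0,0}=Q-P$.

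If the machine does not halt, Lemma~\ref{lem:machine} gives $W_{s_0}(\one)\geq1$ and thus $W_{s_0}(\xi)\geq|\xi_{(0)}|-3\|\xi-\xi_{(0)}\one\|$. This is~\eqref{eq:edge} for the new edge. Lemma~\ref{lem:diss} yields $\Phi_{0,0}\geq0$, so $\alpha^\circ\in\Atr$.

If the machine halts, place $\one$ on the new edge at time $0$. At each time $k=1,\dots,n_{\mathrm{run}}$, place $\xi(\kappa)$ on the $k$-th edge of the run, where $\kappa$ are the counter values before that step. This flow has $\Phi_{0,0}(x)=-1$ and $\|x\|\leq(n_{\mathrm{run}}+1)(m+1)2^{\bar\kappa}$. Proposition~\ref{prop:scalar}(b) gives $\lambda$ with $\Psi_{\alpha^\circ}(\lambda)=-1$ and $\|\lambda\|=2\|x\|$. Lemma~\ref{lem:dual}(b) then yields~\eqref{eq:gap}, and in particular $\alpha^\circ\notin\Atr$.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\emph{The network.} Take the network of the universal machine, so that $m=2$. Add an inner node $s_*$ and the following four edges, where $D=\mathrm{diag}(\frac12,1,\frac12)$:
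\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Edge & Nodes & Matrix & Cost\\
\midrule
load & $o\to s_*$ & $\mathbf{I}$ & $5\|\xi-\xi_{(1)}\one\|$\\
wait & $s_*\to s_*$ & $D$ & $0$\\
drop & $s_*\to o$ & $\mathbf{I}$ & $|\xi_{(0)}|$\\
run & $s_*\to s_0$ & $\mathbf{I}$ & $\frac78|\xi_{(0)}|$\\
\bottomrule
\end{tabular}
\end{center}
We call the four tracks that hold component $1$ of these edges the \emph{carrier} tracks. Let $\eta$ be their sum and $\Lambda(x)$ the sum of their norms. Let $\Gamma(x)$ be the sum of the norms of the carrier tracks of drop and run, and let $\zeta$ be the sum of all noncarrier tracks of the flow.

We append one more track $u$, which from now on is part of $x$, and define
\[
\rho(x)=\|u+\zeta-3\eta\|,\qquad F=c+5B+36E+\rho.
\]
All four new edges are incident to $s_*$, so (C2) gives $\|\eta\|\geq\Lambda(x)-2E(x)$. Therefore,
\begin{equation}\label{eq:ballast}
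\|x\|\geq\Lambda(x)+\|u+\zeta\|\geq4\Lambda(x)-6E(x)-\rho(x).
\end{equation}

\emph{The systems.} Expand $F$ by~\eqref{eq:identities}, and collect the positive terms in a bank $Q$ and the negative terms in a bank $P$. Let $Z\geq0$ be the sum of $5B$, $\rho$, and the costs on the load edge and the machine edges. The positive terms of a decrement cost add up to that cost plus $|\xi_{(i)}|$. The positive terms of $E$ and the costs of drop and run each involve a single track. Hence, $Q-Z$ is a nonnegative combination of the norms of single tracks.

Adding the same multiples of these norms to both banks, we obtain, for some rational $\theta_0\geq1$,
\[
Q-P=F,\qquad Q(x)=Z(x)+\theta_0\|x\|-\Gamma(x).
\]
Proposition~\ref{prop:scalar} now provides $\theta$, $p$, and $q$, which remain fixed.

\emph{The scaling factors.} For an input $j$, let
\[
h=\tfrac34\,2^{-j},\qquad a=(j+2)h+2^{-j},\qquad b=\tfrac h4+(\theta-\theta_0)a.
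\]
There is a $j_0$ such that $h,a,b\in[0,1]$ for all $j\geq j_0$. Inserting these values into~\eqref{eq:Phi} gives
\begin{equation}\label{eq:Phij}
\Phi_{a,b}(x)=F(x)+aZ(x)-a\Gamma(x)+\tfrac h4\|x\|.
\end{equation}
We show, for $j\geq j_0$, that $\Phi_{a,b}\geq0$ if and only if the machine does not halt from $(j,0)$.

\emph{Nonhalting inputs.} By~\eqref{eq:ballast} and~\eqref{eq:Phij},
\[
\Phi_{a,b}\geq(c+h\Lambda-a\Gamma)+5B+30E.
\]
The term in parentheses is the cost of the flow for modified edge costs: $h|\xi_{(1)}|$ is added on all four new edges, and $a|\xi_{(1)}|$ is subtracted on drop and run. It suffices to verify the assumptions of Lemma~\ref{lem:diss} for these costs with $L=5$.

On the machine nodes, we use the storage functions of Lemma~\ref{lem:machine}. For the new node, define
\begin{align*}
G(\xi)&=|\xi_{(0)}|\wedge\bigl(\tfrac78|\xi_{(0)}|+W_{s_0}(\xi)\bigr),\\
V_l(\xi)&=\bigl((l+1)h-a\bigr)|\xi_{(1)}|+G(D^l\xi),\\
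W_{s_*}(\xi)&=0\wedge\inf_{l\geq0}V_l(\xi).
\end{align*}
The function $G$ is nonnegative and $4$-Lipschitz. Thus, only those $l$ with $(l+1)h<a$ matter, and for them $V_l$ is $5$-Lipschitz. Consequently, $W_{s_*}$ is $5$-Lipschitz and absolutely homogeneous.

For drop and run, \eqref{eq:edge} follows from $W_{s_*}\leq V_0$. For wait, it follows from $h|\xi_{(1)}|+V_l(D\xi)=V_{l+1}(\xi)$ and $W_{s_*}\leq0$. For load, the Lipschitz property gives
\[
5\|\xi-\xi_{(1)}\one\|+h|\xi_{(1)}|+W_{s_*}(\xi)\geq|\xi_{(1)}|\bigl(h+W_{s_*}(\one)\bigr).
\]
It therefore remains to show that, for all $l\geq0$,
\begin{equation}\label{eq:stop}
h+V_l(\one)=(l-j)h-2^{-j}+G(D^l\one)\geq0.
\end{equation}
For $l=j$, we have $D^j\one=2^{-j}\xi(j,0)$. Since the machine does not halt, $W_{s_0}(D^j\one)\geq2^{-j}$. Hence, $G(D^j\one)=2^{-j}$, and~\eqref{eq:stop} holds with equality. For $l=j+d$ with $d\neq0$, we use $G(D^l\one)\geq\frac782^{-l}$ to obtain
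\[
h+V_l(\one)\geq2^{-j}\varphi(d),\qquad\varphi(d)=\tfrac34d-1+\tfrac78\,2^{-d}.
\]
The function $\varphi$ is convex with $\varphi(-1)=0$, $\varphi(0)=-\frac18$, and $\varphi(1)=\frac3{16}$. It is thus nonnegative at all nonzero integers, which proves~\eqref{eq:stop}.

\emph{Halting inputs.} A \emph{pass} of size $A>0$ occupies $j+2$ consecutive time steps. It places $A\one$ on load, then $AD^l\one$ on wait for $l=0,\dots,j-1$, and finally $AD^j\one$ on drop or run. We build a flow from three parts:
\begin{itemize}
\item A pass of size $1$ occupies the times $0,\dots,j+1$ and ends with run.
\item From time $j+2$ on, its token follows the run of the machine to $o$, with the vectors $2^{-j}\xi(\kappa)$.
\item Also from time $j+2$ on, passes of size $A$ that end with drop follow one another without gaps, until the machine has halted.
\end{itemize}
The machine edges share no inner node with load, wait, or drop, so $B(x)=E(x)=0$. We set $u=3\eta-\zeta$, so that $\rho(x)=Z(x)=0$.

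In every pass, components $0$ and $2$ add up to at most twice component $1$. If $A$ is at least the largest norm of the machine token, then $u\geq0$. All tracks are then nonnegative, and $\|x\|=4\Lambda(x)$. Thus,~\eqref{eq:Phij} reduces to $c(x)-a\Gamma(x)+h\Lambda(x)$.

Each pass that ends with drop contributes $A(2^{-j}-a+(j+2)h)=0$, and the machine edges contribute nothing. The first pass contributes $\frac782^{-j}-a+(j+2)h=-2^{-j}/8$. Hence, $\Phi_{a,b}(x)<0$.

\emph{Conclusion.} By Proposition~\ref{prop:scalar}, the rational point $\alpha(a,b)\in\Are$, which is computable from $j\geq j_0$, belongs to $\Atr$ exactly if the universal machine does not halt from $(j,0)$. The finitely many inputs $j<j_0$ do not affect completeness. Finally, the rational points outside $\Atr$ are recursively enumerable, since membership in $\Atr^N$ is decidable uniformly in $N$.

\subsection{Proof of Corollary~\ref{cor:length}}\label{app:length}

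A computable $N(\alpha)$ would reduce membership in $\Atr$ to the decidable membership in $\Atr^{N(\alpha)}$. A complete system of certificates would make $\Atr\cap\mathbb{Q}^2$ recursively enumerable and hence decidable, because its complement is recursively enumerable as well. Both contradict Theorem~\ref{thm:fixed}.

\subsection{Proof of Theorem~\ref{thm:optimizer}}\label{app:optimizer}

Given a machine, take $p$, $q$, $\theta$, and $\alpha^\circ$ from Appendix~\ref{app:encode}. We exhibit two constraints that are tight at $\alpha^\circ$. The first is $\Psi_\alpha(1)\geq0$, with the normal vector $(\|q\|,1)$.

For the second, let $x$ be a unit impulse on the idle track, so that $\Phi_{a,0}(x)=-a\theta$. Proposition~\ref{prop:scalar}(b) provides a signal $\lambda^*$, constructed explicitly in its proof, with $\|\lambda^*\|=2$ and $\Psi_{\alpha(a,0)}(\lambda^*)=-a\theta$. Thus, $\Psi_{\alpha^\circ}(\lambda^*)=0$, and comparing the coefficients of $a$ gives $\|q\lambda^*\|=2\|q\|-\theta$. The constraint $\Psi_\alpha(\lambda^*)\geq0$ therefore has the normal vector $(\|q\|-\theta/2,1)$. This also shows that $q$ has at least two nonzero coefficients.

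For $N>n$, the cost vector satisfies $\gamma/N=(\|q\|-\frac1N\sum_ii|q_i|,\,1)$. Compute an $N$ such that Lemma~\ref{lem:dual}(b) covers both constraints and $0<\frac1N\sum_ii|q_i|<\theta/2$. Then $\gamma$ is a strictly positive combination of the two linearly independent normal vectors. If $\alpha^\circ\in\Atr^N$, it is consequently the unique optimizer of~\eqref{eq:lp}.

An algorithm as in the theorem would now decide halting. First test whether $\alpha^\circ\in\Atr^N$. If not, the machine halts by Proposition~\ref{prop:encode}. Otherwise, apply the algorithm to $(p,q,N)$; the machine halts if and only if the answer is negative.

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

The first inequality holds by definition. Let $\av=\sigma_N(\aw)$ and $L=N-n$, and let $y$ be an infinite output sequence of $\sysT$, extended by zero to negative times. For every $j\in\mathbb{Z}$, there is a disturbance $w^j$ that is bounded by $\aw$, vanishes at negative times, and satisfies
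\begin{equation}\label{eq:window}
|y_k-(qw^j)_k|\leq\av\quad\text{for }j\leq k<j+L.
\end{equation}
For $j\leq n$, this follows from conformance for $y_0,\dots,y_{N-1}$. For $j>n$, start the target system from rest at time $j-n$ with the same disturbance values as before. Its output equals $y$ from time $j$ on, and conformance at length $N$ gives~\eqref{eq:window}.

For $c\in\{0,n\}$, define the average
\[
\bar w^c_i=\frac1L\sum_{j=i+c-L+1}^{i+c}w^j_i,
\]
and let $w=\frac12(\bar w^0+\bar w^n)$. This disturbance is admissible for the model. By~\eqref{eq:window}, the output $y_k$ is within $\av$ of
\[
\hat y_k=\sum_{l=0}^nq_l\,\frac1L\sum_{j=k-L+1}^kw^j_{k-l}.
\]
The index range of the inner sum and that of $\bar w^c_{k-l}$ differ in at most $2|c-l|$ indices. Since $|0-l|+|n-l|=n$, we obtain $|\hat y_k-(qw)_k|\leq n\|q\|\aw/L$ for all $k$. This proves~\eqref{eq:margin}. The last statement is Example~\ref{ex:trace}, where $\|q\|=2$.

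\subsection{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}

\emph{Upper bound.} Choose $N$ of polynomial bit length such that the margin in~\eqref{eq:margin} is at most $\varepsilon/2$. By Lemma~\ref{lem:dual}(a),
\[
\sigma_N(\aw)=\max_{\|\mu\|\leq1}\bigl(\|T_p^\top\mu\|-\aw\|T_q^\top\mu\|\bigr).
\]
Let $J$ be the least positive integer with $J\geq4N(\|p\|+\aw\|q\|)/\varepsilon$. Rounding $\mu$ toward zero to multiples of $1/J$ preserves $\|\mu\|\leq1$ and changes the objective by at most $\varepsilon/4$.

A nondeterministic machine can test whether the maximum over this grid exceeds a given threshold. It guesses the entries of $\mu$ one at a time and stores only the last $n+1$ entries, a position counter, and the running values of the norm and the objective. This takes polynomial space, and nondeterministic polynomial space equals PSPACE~\cite{savitch1970}. Bisection on $[0,\|p\|]$ determines the grid maximum up to $\varepsilon/4$.

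\emph{Lower bound.} Given a deterministic Turing machine with a binary tape, an input, and a polynomial space bound, use one counter per tape cell and keep the state and the head position in the nodes. The input is written by initial increments. This yields, in polynomial time, a counter machine whose counters stay in $\{0,1\}$ and that halts from zero counters exactly if the input is accepted.

If this machine has $n_{\mathrm{s}}$ nodes, a halting run has at most $n_{\mathrm{s}}2^m$ steps. By Proposition~\ref{prop:encode}, we have $\sigma_\infty(1)\leq\|p\|-\|q\|$ for rejected inputs and $\sigma_\infty(1)\geq\|p\|-\|q\|+\delta$ for accepted inputs, where $1/\delta=4(n_{\mathrm{s}}2^m+1)(m+1)$. The tolerance $\varepsilon=\delta/3$ has polynomial bit length and distinguishes the two cases.

\begin{thebibliography}{99}

\bibitem{confid} L.~L\"utzow, M.~J. Kochenderfer, and M.~Althoff, ``Data-driven identification of uncertainty sets with conformance guarantees,'' arXiv:2611.31127, 2026.

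\bibitem{roehm2016} H.~Roehm, J.~Oehlerking, M.~Woehrle, and M.~Althoff, ``Reachset conformance testing of hybrid automata,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2016.

\bibitem{roehm2019} H.~Roehm, J.~Oehlerking, M.~Woehrle, and M.~Althoff, ``Model conformance for cyber-physical systems: A survey,'' \emph{ACM Trans. Cyber-Physical Systems}, vol.~3, 2019.

\bibitem{poolla1994} K.~Poolla, P.~Khargonekar, A.~Tikku, J.~Krause, and K.~Nagpal, ``A time-domain approach to model validation,'' \emph{IEEE Trans. Automatic Control}, vol.~39, 1994.

\bibitem{kulmburg2021} A.~Kulmburg and M.~Althoff, ``On the co-NP-completeness of the zonotope containment problem,'' \emph{European Journal of Control}, vol.~62, 2021.

\bibitem{sadraddini2019} S.~Sadraddini and R.~Tedrake, ``Linear encodings for polytope containment problems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.

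\bibitem{alur1994} R.~Alur and D.~L. Dill, ``A theory of timed automata,'' \emph{Theoretical Computer Science}, vol.~126, 1994.

\bibitem{tasiran1996} S.~Ta\c{s}{\i}ran, R.~Alur, R.~P. Kurshan, and R.~K. Brayton, ``Verifying abstractions of timed systems,'' in \emph{Proc. CONCUR}, 1996.

\bibitem{blondel2001} V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Computer and System Sciences}, vol.~62, 2001.

\bibitem{monniaux2026} D.~Monniaux, ``The existence of polyhedral invariants is undecidable for linear systems,'' arXiv:2609.31146, 2026.

\bibitem{fijalkow2019} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell, ``On the decidability of reachability in linear time-invariant systems,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2019, arXiv:1802.06575.

\bibitem{minsky1967} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

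\bibitem{almagor2022} S.~Almagor, U.~Boker, and O.~Kupferman, ``What's decidable about weighted automata?'' \emph{Information and Computation}, vol.~282, 2022.

\bibitem{willems1972} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, 1972.

\bibitem{greenfeld2023} R.~Greenfeld and T.~Tao, ``Undecidable translational tilings with only two tiles, or one nonabelian tile,'' \emph{Discrete \& Computational Geometry}, vol.~70, 2023.

\bibitem{bose1962} R.~C. Bose and S.~Chowla, ``Theorems in the additive theory of numbers,'' \emph{Commentarii Mathematici Helvetici}, vol.~37, 1962.

\bibitem{asarin2001} E.~Asarin and A.~Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc. IEEE Symp. Logic in Computer Science}, 2001.

\bibitem{savitch1970} W.~J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{J. Computer and System Sciences}, vol.~4, 1970.

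\end{thebibliography}

\end{document}
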